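\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\vskip.4cm}

\begin{document}
\begin{center}
{\sc\Large The Finite-Size Correction to the\\ Variational Bound for the\\ Generalized Random Energy Model\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We compute the amount by which the broken replica symmetry bound overestimates $\E\ln Z$ in the Gaussian generalized random energy model (GREM). The correction is an explicit functional of one Brownian motion. The formula holds for every size, number of levels, choice of variances and temperature. Its error is at most $C\ln(2+r)/m_1$, where $C$ is universal, $r$ is the number of steps of replica symmetry breaking and $m_1$ is the smallest Parisi exponent. In units of $1/m_1$, the error is also at most logarithmic in the correction itself. For $N$ spins in $n\to\infty$ equal blocks, with a smooth, positive variance profile of negative slope, we find the asymptotics of the correction at any fixed temperature below the first critical one. There is a transition at $n\asymp N^{1/3}$.
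\end{abstract}

\section{Introduction}

The limiting pressure of Derrida's generalized random energy model \cite{D} has long been known \cite{CCP}, also for a continuum of levels \cite{BK}. Giardin\`a and Starr \cite{GS} placed it in the variational scheme of Guerra \cite{G}. They proved an upper bound at every size $N$, and showed that it is attained as $N\to\infty$ for a fixed nondegenerate hierarchy.

The next order depends delicately on the model, and it has been worked out one family at a time, mostly for the maximum of the field. For a fixed number of levels it is at most logarithmic \cite{CD,BK}. For the homogeneous branching random walk it is logarithmic with a different constant \cite{Br,HS}, and Kistler and Schmidt \cite{KS} interpolated between the two constants. Other constants arise for piecewise constant variances \cite{FZ1,M1} and for variances that approach a constant as the size grows \cite{BH,ABGH}. For smoothly decreasing variances the correction has order $N^{1/3}$ and involves the Airy function \cite{FZ2,NRR,MZ,M2}.

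In this paper we give one formula for all GREMs at all temperatures, with no regularity or nondegeneracy assumption. We multiply each branching number in the bound of \cite{GS} by an explicit factor, computed from a single Brownian motion and the optimal exponents of that same bound. The result equals $\E\ln Z$ up to an error that we bound with a universal constant (Theorem \ref{main}). In the natural unit $1/m_1$, the error is bounded if the number of steps of replica symmetry breaking is bounded, and it is negligible against the correction whenever the latter diverges. As an application we show how logarithmic corrections turn into the Airy correction when the number of levels passes $N^{1/3}$ (Theorem \ref{smooth}).

The closest earlier work is that of Mallein \cite{M1,M2} and of Maillard and Zeitouni \cite{MZ}. From it we take the scheme of first and second moments below a curved barrier, which goes back to Bramson, and the reduction to a walk attracted to a wall. A centering by a barrier probability was used by Kriechbaum \cite{Kr} in a random environment. Within their own families, several of the cited papers give more than we do: limit laws, non-Gaussian steps, or, in \cite{MZ}, a bounded error for a smooth profile. Our main new step is to show that the barrier can be bent at bounded cost for an arbitrary wall. It rests on a local time scale (Lemma \ref{scale}) and on a universal H\"older bound for the mean path (Lemma \ref{holder}).

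Section 2 states the results and Section 3 contains the one-particle estimates. Section 4 treats models whose exponents are all of order one. Section 5 treats the general GREM as a succession of such models, and Section 6 treats smooth profiles. A concentration estimate is proved in the Appendix.

\section{Set-up and results}

Let $K_1,\dots,K_n$ be positive integers with sum $N$, let $a_1,\dots,a_n>0$ have sum $1$, and let $\beta>0$. Put
\[
s_i=K_i\ln2,\quad v_i=\tfrac12\beta^2Na_i,\quad \eta_k=\sum_{i\le k}s_i,\quad t_k=\sum_{i\le k}v_i,\quad T=t_n .
\]
The configurations $\sigma$ are the leaves of a tree in which a vertex of level $i-1$ has $2^{K_i}$ children. The vertices of level $i\ge1$ carry centered Gaussians of variance $v_i$, all independent. Let $X_k(\sigma)$ be the sum of the first $k$ of these along the path to $\sigma$. Then $X_n$ has the law of $-\beta H_N$ in \cite{GS}. We write
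\[
Z=\sum_\sigma e^{X_n(\sigma)},\qquad F=\E\ln Z ,
\]
so that $F/N$ is the quenched pressure. The bound of \cite{GS} is
\begin{equation}\label{Q}
F\le Q:=\min_{0<m_1\le\dots\le m_n\le1}\ \sum_{i=1}^n\Big[\frac{s_i}{m_i}+\frac{m_iv_i}2\Big].
\end{equation}
From now on $(m_i)$ is the minimizer, $m_0=0$ and $m_{n+1}=1$. For $0\le k\le n$ define
\[
\zeta_k=m_{k+1}-m_k,\qquad \rho_k=\frac{\zeta_k}{m_{k+1}},\qquad
\delta_k=\sum_{i=1}^k\Big[\frac{s_i}{m_i}-\frac{m_iv_i}2\Big].
\]
In (\ref{Q}) one may lower any initial part of a maximal run of equal exponents, and one may raise the whole run if its value is below $1$. Minimality therefore gives
\begin{equation}\label{kkt}
\delta_k\ge0,\qquad \zeta_k\delta_k=0\qquad(0\le k\le n).
\end{equation}
Our proofs apply to any nondecreasing exponents in $(0,1]$ that satisfy (\ref{kkt}), with $Q$ the corresponding sum. Summation by parts gives $\sum_{i\le k}(s_i-m_i^2v_i/2)=m_k\delta_k$. From this and (\ref{kkt}),
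\begin{equation}\label{basic}
\eta_k\ge \tfrac12m_1^2t_k,\qquad\text{and}\qquad m_k^2v_k\ge2s_k\ge1\ \text{ if } k\ge1,\ \zeta_k>0 .
\end{equation}
If $m_1<1$, the first inequality is an equality at the end of the first run. Thus $1/m_1=\max\{1,\beta/\beta_1\}$, where
\[
\beta_1=\beta_c\min_k\sqrt{\frac{K_1+\dots+K_k}{N(a_1+\dots+a_k)}},\qquad \beta_c=2\sqrt{\ln 2},
\]
is the first critical inverse temperature.

Let $W$ be a standard Brownian motion. Set $M_k=\max_{0\le j\le k}(W(t_j)-\delta_j)$ and
\begin{equation}\label{A}
A_k=\E\exp\Big(-\sum_{j=0}^k\zeta_j\big(M_k-W(t_j)\big)\Big),\qquad \ell_k=-\ln A_k .
\end{equation}
By (\ref{kkt}) every term of the sum is nonnegative, so $0=\ell_0\le\ell_1\le\dots\le\ell_n$. The correction is
\begin{equation}\label{Gamma}
\Gamma=\sum_{k=1}^n\frac{\ell_k-\ell_{k-1}}{m_k}
=\ell_n+\sum_{k=1}^n\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)\ell_k .
\end{equation}
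Let $r=\#\{k\ge1:\zeta_k>0\}$ be the number of steps of replica symmetry breaking. The remainder is controlled by
\[
S=m_1\sum_{k=1}^n\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)\ln\frac1{\rho_k}
=\sum_{k=1}^n\frac{m_1}{m_k}\,\rho_k\ln\frac1{\rho_k},
\]
where terms with $\rho_k=0$ vanish.

\begin{theorem}\label{main}
There is a universal constant $C$ such that, for every GREM as above and every $\beta>0$,
\begin{equation}\label{mainineq}
\bigg|F-\sum_{k=1}^n\Big[\frac1{m_k}\ln\Big(2^{K_k}\frac{A_k}{A_{k-1}}\Big)+\frac{m_kv_k}2\Big]\bigg|
=|Q-F-\Gamma|\le\frac{C}{m_1}(1+S).
\end{equation}
Moreover,
\begin{equation}\label{Sbound}
S\le\min\big\{\ln(1+r),\ C\ln(2+m_1\Gamma)\big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Along any sequence of models and temperatures, $m_1(Q-F)$ is bounded if and only if $m_1\Gamma$ is, and $(Q-F)/\Gamma\to1$ if $m_1\Gamma\to\infty$. In all cases $Q-F\le CN^{1/3}/m_1$.
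\end{corollary}

\begin{remark}
After division by $\beta$, the estimate (\ref{mainineq}) is uniform as $\beta\to\infty$. It therefore applies to the ground state energy as well.
\end{remark}

\begin{remark}
For $n$ identical levels and fixed $\beta>\beta_c$, classical ballot estimates give $A_n\asymp N^{-1/2}n^{-1}$. Then $Q-F=(\beta/\beta_c)(\frac12\ln N+\ln n)+O(1)$ uniformly in $n$, in agreement with the correction found in \cite{KS} for the maximum. At $\beta=\beta_c$ they give $A_n\asymp n^{-1/2}$, so $Q-F=\frac12\ln n+O(1)$.
\end{remark}

Let $\varphi_v$ be the centered Gaussian density of variance $v$. For $z>0$, let $e^{-\chi(z)}$ be the largest eigenvalue of the kernel $e^{-zy/2}\varphi_1(y-y')e^{-zy'/2}$ on $L^2(0,\infty)$. Let $-\omega=-2.338\dots$ be the largest zero of the Airy function.

\begin{theorem}\label{smooth}
Let $a\in C^1[0,1]$ satisfy $a>0$, $a'<0$ and $\int_0^1a=1$. Take $K_i=N/n$ and $a_i=\int_{(i-1)/n}^{i/n}a$, where $n$ divides $N$. Fix $\beta>\beta_c/\sqrt{a(0)}$, and put
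\[
x_\beta=\max\{x\in[0,1]:\beta^2a(x)\ge\beta_c^2\},\qquad \alpha(x)=\frac{\beta_c\,|a'(x)|}{2\sqrt2\,a(x)} .
\]
If $n\to\infty$ and $n/N^{1/3}\to\gamma\in[0,\infty]$, then
\[
Q-F\sim\frac\beta{\beta_c}\times
\begin{cases}
\displaystyle \frac n2\ln\frac N{n^3}\int_0^{x_\beta}\sqrt{a}\,dx&\text{if }\gamma=0,\\[3mm]
\displaystyle n\int_0^{x_\beta}\sqrt{a}\ \chi(\gamma^{-3/2}\alpha)\,dx&\text{if }0<\gamma<\infty,\\[3mm]
\displaystyle 2^{-1/3}\omega\,N^{1/3}\int_0^{x_\beta}\sqrt{a}\ \alpha^{2/3}\,dx&\text{if }\gamma=\infty.
\end{cases}
\]
\end{theorem}
The last constant is the finite temperature counterpart of the one in \cite{NRR,MZ,M2}.

Outside Section 6, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ are from now on universal, unless we say otherwise.

\section{Brownian motion above a wall}

A {\em wall} is a finite set of times $t_j$ with numbers $\delta_j,\zeta_j\ge0$ such that $\delta_j\zeta_j=0$. Times with $\zeta_j>0$ are {\em pins}, and $\zeta$ denotes the measure with mass $\zeta_j$ at $t_j$. Put
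\[
w_j(y)=\mathbf 1\{y\ge-\delta_j\}\,e^{-\zeta_jy}\le1 .
\]
For a continuous, piecewise linear $g$, let $Y=x+W-g$, where $W$ is two-sided and $x$ is integrated against Lebesgue measure. Define
\begin{gather*}
f^g_t(y)=\E\Big[\prod_{t_j<t}w_j(Y(t_j))\,\Big|\,Y(t)=y\Big],\qquad
b^g_t(y)=\E\Big[\prod_{t_j>t}w_j(Y(t_j))\,\Big|\,Y(t)=y\Big],\\
I^g=\int_\R \E\prod_jw_j(Y(t_j))\,dx .
\end{gather*}
We drop the superscript when $g=0$. By time reversal, the statements of Section 3.1 about $f$ have counterparts for $b$.

By (\ref{kkt}), a GREM defines a wall of total mass $1$. Integrating over $x$ first and changing the sign of $W$, we find
\begin{equation}\label{Aint}
A_k=m_{k+1}\int_\R f_{t_k}(y)w_k(y)\,dy,\qquad A_n=I .
\end{equation}

\subsection{Monotonicity}

Say that a function has {\em type} $(+,-)$ if it is nonnegative to the left of some $y_0\in[-\infty,\infty]$ and nonpositive to the right. Convolution with $\varphi_v$ preserves this type for functions $q$ of polynomial growth. Indeed, for finite $y_0$,
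\[
e^{(y-y_0)^2/2v}(\varphi_v*q)(y)=\int q(z)\varphi_v(z-y_0)e^{(z-y_0)(y-y_0)/v}dz
\]
is nonincreasing in $y$.

\begin{lemma}\label{mono}
For any wall the following hold.

(i) $f_t(y)/y$ is nonincreasing on $(0,\infty)$. If $(t-v,t)$ contains no time of the wall, then $f_t(y)\le(1+3y/\sqrt v)f_t(0)$ for $y\ge0$.

(ii) $e^{y\zeta((-\infty,t))}f^g_t(y)$ is nondecreasing on $\R$.

(iii) If $t'<t$ is a pin, $u=t-t'$ and $\Delta=g(t)-g(t')$, then
\[
f^g_t(y)\exp\big((y+\Delta)^2/2u+y\,\zeta((t',t))\big)
\]
is nondecreasing on $\R$.
\end{lemma}
\begin{proof}
Consider the bounded functions $p\ge0$ with $p(y)/y$ nonincreasing on $(0,\infty)$. This class contains $1$ and is stable under multiplication by $w_j$. For $p$ in the class and any $\kappa>0$, the function $p(y)-\kappa y_+$ has type $(+,-)$. Hence $(\varphi_v*p)/H_v$ is nonincreasing, where $H_v(y)=\E(y+W(v))_+$. Also $H_v(y)/y=1+\E(y+W(v))_-/y$ is nonincreasing for $y>0$. So the class is stable under convolution with $\varphi_v$, and contains $f_t$. The second claim of (i) follows from $H_v(y)\le H_v(0)+y$ and $H_v(0)=\sqrt{v/2\pi}$.

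Raising a path by amounts between $0$ and $\varepsilon$ multiplies $w_j$ by at least $e^{-\zeta_j\varepsilon}$. This gives (ii). For (iii), condition on $Y(t')=z$; only $z\ge0$ contributes. The function $\varphi_u(z-y-\Delta)e^{(y+\Delta)^2/2u}$ is nondecreasing in $y$. Raising $y$ by $\varepsilon$ raises the bridge from $z$ to $y$ by amounts between $0$ and $\varepsilon$, and the claim follows.
\end{proof}

Taking for $t'$ the last pin before $t$, and using $(y+\Delta)^2\ge y^2/2-\Delta^2$, we get
\begin{equation}\label{neg}
f_t^g(y)\le f^g_t(0)\exp\big(\Delta^2/u-y^2/4u\big)\qquad(y\le0).
\end{equation}
If there is no such pin, $f^g_t$ is nondecreasing. For a wall of mass at most $1$ it follows that
\begin{equation}\label{unit}
f_t(y)\le e(1+y_+)f_t(1)\ \text{ on }\R,\qquad f_t(y)\ge e^{-1}f_t(1)\ \text{ on }[1,2].
\end{equation}

\subsection{The local scale}

In this subsection the wall is that of a GREM. Define
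\[
\tau(t)=\sup\{u>0:\zeta((t-u,t+u))\le u^{-1/2}\},\qquad L(t)=\sqrt{\tau(t)} .
\]
This is an analogue of the critical radius used for Schr\"odinger operators \cite{Sh}. Directly from the definition, $\tau\ge1$, $\tau$ is $1$-Lipschitz, $\tau(t_k)\le\zeta_k^{-2}$, and
\begin{equation}\label{window}
\zeta\big((t-\tau(t),t+\tau(t))\big)\le1/L(t)\le\zeta\big([t-\tau(t),t+\tau(t)]\big).
\end{equation}

\begin{lemma}\label{scale}
$\int_\R\tau(t)^{-3/2}dt\le C$.
\end{lemma}
\begin{proof}
Call a half-open dyadic interval $J$ heavy if $\zeta(J)\ge\frac12|J|^{-1/2}$. Heavy intervals have length at least $1/4$, so each contains a minimal one. The minimal ones are disjoint. Summing a geometric series over their ancestors gives
\[
\sum_{J\ \rm heavy}|J|^{-1/2}\le C\sum_{J\ \rm minimal}\zeta(J)\le C .
\]
Given $t$, take the dyadic length in $(2\tau(t),4\tau(t)]$. The closed interval in (\ref{window}) meets at most two dyadic intervals of this length, and one of them is heavy. Thus $\tau^{-3/2}\le8\sum_{J\ \rm heavy}|J|^{-3/2}\mathbf 1_{3J}$, where $3J$ is the concentric interval of triple length. Integration gives the claim.
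\end{proof}

Let $u_0=0$ and $u_{i+1}=u_i+\tau(u_i)/2$, and call $[u_i,u_{i+1}]$ a {\em cell}. By the lemma and the Lipschitz property,
\begin{equation}\label{sums}
\sum_i\frac1{L(u_i)}\le C,\qquad \sum_{t\in P}\tau(t)^{-3/2}\le C\ \text{ for every $1$-separated set }P .
\end{equation}
Let $\Lambda$ be linear on each cell, with $\Lambda(u_i)=-\ln f_{u_i}(L(u_i))$. Note that $\Lambda(0)=0$.

\begin{lemma}\label{harnack}
We have $|\Lambda'|\le C/\tau$. For $t\ge0$, $L=L(t)$ and $B\ge1$,
\[
f_t(y)\le C(1+y_+/L)\,e^{-\Lambda(t)}\ \text{ on }\R,\qquad f_t(y)\ge c_B\,e^{-\Lambda(t)}\ \text{ on }[L/B,BL],
\]
where $c_B>0$ depends only on $B$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{mono}(iii) with the last pin $t'\le t-\tau(t)$, or (ii) if there is none. By (\ref{window}), $f_t(y)\le e^{B^2/2+B}f_t(y')$ for $0\le y\le y'\le BL$. Together with Lemma \ref{mono}(i) and (\ref{neg}), this gives both bounds with $f_t(L)$ in place of $e^{-\Lambda(t)}$.

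It remains to show that $f_t(L(t))\asymp f_u(L(u))$ for $u=u_i<t\le u_{i+1}$. We have $L(t)\asymp L(u)$ and
\[
f_t(L)=\E\Big[f_u(Y(u))\prod_{u\le t_j<t}w_j(Y(t_j))\,\Big|\,Y(t)=L\Big].
\]
For the upper bound, drop the product and use the bound on $f_u$ just proved. For the lower bound, note that $Y$ stays in $[L/2,2L]$ during $[u,t]$ with probability at least $c$. On that event the product is at least $c$, by (\ref{window}), and $f_u(Y(u))\ge cf_u(L(u))$.
\end{proof}

Combining the lemma with Lemma \ref{mono}(i) gives
\begin{equation}\label{f1}
c\,e^{-\Lambda(t)}/L(t)\le f_t(1)\le Ce^{-\Lambda(t)} .
\end{equation}
At a pin, (\ref{Aint}) and (\ref{unit}) give $c\zeta_kf_{t_k}(1)\le A_k\le C\zeta_k^{-2}f_{t_k}(1)$. Therefore
\begin{equation}\label{ellLambda}
\ell_k=\Lambda(t_k)+O\big(1+\ln(1/\zeta_k)\big)\qquad(\zeta_k>0).
\end{equation}

\subsection{The mean path}

For a wall with at least one pin and $g=0$, let $\nu$ be the probability measure on paths obtained by weighting $Y$ with $\prod_jw_j(Y(t_j))/I$. Let $h(t)=\E_\nu Y(t)$.

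\begin{lemma}\label{holder}
For every such wall and all $t,t'$, we have $|h(t')-h(t)|\le\sqrt{6|t'-t|}$.
\end{lemma}
\begin{proof}
Let $p$ be a pin, so that $Y(p)\ge0$. Between the times of the wall, $Y$ is under $\nu$ a diffusion with drift $\partial_y\ln b_t(y)$. By Lemma \ref{mono}(i) this drift is at most $1/y$ for $y>0$. It\^o's formula, localization and Fatou's lemma on each of these intervals show that $(Y(t)-Y(p))_+^2-3(t-p)$ is a supermartingale for $t\ge p$. The same holds backwards in time. Hence
\begin{equation}\label{frompin}
h(t)-h(p)\le\sqrt{3|t-p|}\qquad(t\in\R).
\end{equation}

Next, $h$ is concave on any interval with no pin in its interior. To see this, condition on $Y$ at two times of the interval. Between them $Y$ is a Brownian bridge conditioned on an increasing event. The unconditioned bridge is the sum of its centered value $\xi$ at a given time, multiplied by a nonnegative function, and of an independent process. The probability of the event given $\xi$ is thus nondecreasing in $\xi$, so conditioning can only raise the mean of $\xi$. Since $h$ is constant before the first time of the wall, concavity also shows that $h$ is nonincreasing up to the first pin.

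Let $t<t'$, and let $t''$ be the smaller of $t'$ and the first pin after $t$, if there is one. By (\ref{frompin}), $h(t')-h(t'')\le\sqrt{3(t'-t'')}$. If there is no pin in $(-\infty,t]$, then $h(t'')\le h(t)$. Otherwise, with $p$ the last such pin, concavity gives
\[
h(t'')-h(t)\le h(p+t''-t)-h(p)\le\sqrt{3(t''-t)} .
\]
So $h(t')-h(t)\le\sqrt{6(t'-t)}$. Time reversal gives the other sign.
\end{proof}

\section{Exponents of order one}

\begin{proposition}\label{band}
If $m_1\ge1/16$, then $|Q-F-\Gamma|\le C(1+S)$.
\end{proposition}
We assume $m_1\ge1/16$ throughout this section.

\subsection{The barrier}

Let $G^\pm$ be linear on each cell, with $G^\pm(u_i)=\Lambda(u_i)\pm3\ln(\tau(u_i)/\tau(0))$. Then $G^\pm(0)=0$, the increment over each cell is $O(1)$, and, since $\tau(0)\le m_1^{-2}$,
\begin{equation}\label{Gpm}
G^\pm(t)=\Lambda(t)\pm3\ln\tau(t)+O(1).
\end{equation}
Let $G$ be either function. Let $m(t)=m_k$ on $(t_{k-1},t_k]$, and put $g(t)=\int_0^tG'(u)/m(u)\,du$ on $[0,T]$.

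\begin{lemma}\label{drift}
We have $\int_0^T(g')^2\le C$, and $I^g\asymp I$ for every wall in $[0,T]$ with at least one pin. For the wall of the GREM, $t\in[0,T]$ and $y\in\R$,
\begin{equation}\label{pointwise}
f^g_t(y)\le Ce^{y_+/32}f_t(1),\qquad b^g_t(y)\le Ce^{y_+/32}b_t(1).
\end{equation}
\end{lemma}
\begin{proof}
On the $i$th cell, $G'$ is a constant of size $O(1/\tau(u_i))$ and $1/m$ is monotone and bounded. Summation by parts on each cell, Lemma \ref{holder} and (\ref{sums}) give
\[
\Big|\int_0^Tg'\,dh\Big|\le\sum_i\frac C{L(u_i)}\le C,\qquad \int_0^T(g')^2\le\sum_i\frac C{\tau(u_i)}\le C .
\]
By the Cameron--Martin formula,
\[
I^{\theta g}/I=\E_\nu\exp\Big(-\theta\int_0^Tg'\,dY-\frac{\theta^2}2\int_0^T(g')^2\Big).
\]
Jensen's inequality gives $I^g\ge cI$. Each $w_j$ is log-concave, and marginals of log-concave functions are log-concave \cite{P}, so $\ln I^{\theta g}$ is concave in $\theta$. Its tangent at $0$ gives $\ln(I^g/I)\le-\int g'\,dh\le C$.

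Apply this to the wall formed by the times $t_j<t$ and a pin of mass $1/32$ at $t$. With (\ref{unit}) we get $\int_0^\infty e^{-z/32}f_t^g(z)\,dz\le Cf_t(1)$. By Lemma \ref{mono}(ii), $f^g_t(y)\le ef^g_t(z)$ for $z\in[y,y+1]$. This proves (\ref{pointwise}) for $y\ge0$. For $y<0$ use (\ref{neg}), where $\Delta^2/u\le\int(g')^2$. The argument for $b$ is the same.
\end{proof}

Let $q_k=\sum_{i\le k}(s_i/m_i+m_iv_i/2)$. For $x\ge0$ define the distance to the barrier and the truncated partition function by
\[
D_k(\sigma)=x+q_k-g(t_k)-X_k(\sigma),\qquad Z(x)=\sum_\sigma e^{X_n(\sigma)}\mathbf 1\{D_k(\sigma)\ge0\ \forall k\}.
\]
Tilt the $i$th increment along one path to have mean $m_iv_i$. Under the tilted law, $D_k=\delta_k+Y(t_k)$ with $Y=x+W-g$. The density of the original increment with respect to the tilted one, multiplied by the branching number $e^{s_i}$, is
\[
\exp\big(m_i(D_i-D_{i-1})+G(t_i)-G(t_{i-1})\big).
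\]
By (\ref{kkt}), the product of these factors over $j<i\le k$ is
\begin{equation}\label{many}
\exp\Big(G(t_k)-G(t_j)+m_kD_k-m_{j+1}D_j-\sum_{j<i<k}\zeta_iY(t_i)\Big).
\end{equation}
Put $\Theta=Q-g(T)+G(T)$, and note that $X_n=x+Q-g(T)-D_n$. Given the path to a vertex of level $j$, with $D_0,\dots,D_j\ge0$, the leaves descending from that vertex therefore contribute to $Z(x)$, in expectation,
\begin{equation}\label{subtree}
e^{x+\Theta-G(t_j)}\,e^{-m_{j+1}D_j}\,b^g_{t_j}(D_j-\delta_j).
\end{equation}
This holds for $0\le j\le n$. Taking $j=0$ and using Lemma \ref{drift},
\begin{equation}\label{mean}
\int_0^\infty e^{-x}\,\E Z(x)\,dx=e^\Theta\int_0^\infty e^{-m_1x}b_0^g(x)\,dx=e^\Theta I^g\asymp e^\Theta A_n .
\end{equation}
Summation by parts gives $\Theta=Q-\sum_{k\ge1}(1/m_k-1/m_{k+1})G(t_k)$. At a pin, $G(t_k)=\ell_k+O(1+\ln(1/\rho_k))$, by (\ref{ellLambda}), (\ref{Gpm}) and $\tau(t_k)\le\zeta_k^{-2}$. So for either choice of $G$,
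\begin{equation}\label{value}
\Theta+\ln A_n=Q-\Gamma+O(1+S).
\end{equation}

\subsection{Upper bound}

Take $G=G^-$. Let $R=\max_{k,\sigma}(X_k(\sigma)-q_k+g(t_k))$, which is nonnegative because $k=0$ is included. Since $Z(x)=Z$ for $x\ge R$, we have $Z\le e^R\int_0^\infty e^{-x}Z(x)\,dx$. By Jensen's inequality, (\ref{mean}) and (\ref{value}),
\[
F\le \E R+Q-\Gamma+C(1+S).
\]
We show that $\E R\le C$. If $R>x$, some path has a first level $k\ge1$ with $D_k<0$. Count these vertices with (\ref{many}) and integrate over $x\ge0$. Using (\ref{neg}), (\ref{pointwise}), (\ref{f1}) and (\ref{Gpm}), we get
\[
\E R\le\sum_{k=1}^ne^{G(t_k)}\int_{-\infty}^{-\delta_k}e^{m_k(y+\delta_k)}f^g_{t_k}(y)\,dy
\le C\sum_{k=1}^n\tau(t_k)^{-3}e^{-\delta_k^2/4d_k},
\]
where $d_k$ is the distance from $t_k$ to the last pin strictly before it.

From the definition of $\delta$,
\begin{equation}\label{slack}
\delta_l-\delta_j\ge(l-j)\ln2-(t_l-t_j)/2\qquad(j\le l).
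\end{equation}
By (\ref{window}) there is a pin within distance $\tau(t_k)$ of $t_k$. If it precedes $t_k$, then $d_k\le\tau(t_k)$. Otherwise $\delta_k\le\tau(t_k)/2$, by (\ref{slack}). In both cases $e^{-\delta_k^2/4d_k}\le e^{1-\delta_k/\tau(t_k)}$.

For an integer $i\ge0$, consider the levels $k$ with $t_k\in[i,i+1)$. They satisfy $\tau(t_k)\asymp\tau(i)$. If $j$ is the first of them, (\ref{slack}) gives $\delta_k\ge(k-j)\ln2-1/2$. So the sum of $e^{-\delta_k/\tau(t_k)}$ over these levels is at most $C\tau(i)$. Hence $\E R\le C\sum_i\tau(i)^{-2}\le C$, by (\ref{sums}).

\subsection{Lower bound}

We need the following estimate, which is proved in the Appendix and does not assume $m_1\ge1/16$. For related tightness results see \cite{Fa}. Let $Z_\theta=\sum_\sigma e^{\theta X_n(\sigma)}$ and $\psi(\theta)=\ln\E Z_\theta-\E\ln Z_\theta$.

\begin{lemma}\label{conc}
For every GREM the following hold.

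(i) If $0<m\le1$ and $\eta_k\ge m^2t_k/2$ for all $k$, then $\Var\ln Z\le C/m^2$.

(ii) If $0<\mu<\theta<1$, then $\ln\E Z^\mu\le\mu F+\psi(\theta)+\ln\frac\theta{\theta-\mu}$.
\end{lemma}

Take $G=G^+$. By (\ref{unit}), $A_n=\int f_{t_j}w_jb_{t_j}\ge cf_{t_j}(1)b_{t_j}(1)$. Hence, by (\ref{f1}),
\begin{equation}\label{back}
b_{t_j}(1)\le CA_nL(t_j)e^{\Lambda(t_j)}.
\end{equation}
In particular $b^g_0(x)\le Ce^{x/32}A_n$. Comparing with (\ref{mean}), we can fix $x\in[0,C]$ such that $\E Z(x)\ge ce^\Theta A_n$. For this $x$, (\ref{pointwise}), (\ref{back}) and (\ref{Gpm}) show that (\ref{subtree}) is at most
\begin{equation}\label{small}
C\tau(t_j)^{-5/2}\,\E Z(x).
\end{equation}

The times $t_j$ may be very close together, so we merge levels before summing over $j$. Let $k_0=0$, and let $k_{i+1}$ be the first $k$ with $t_k\ge t_{k_i}+1$, or $n$ if there is none. Stop on reaching $n$. For $k_i<k\le k_{i+1}$, replace the Gaussians of level $k$ by independent copies indexed by the vertices of level $k_{i+1}$. Denote the new quantities by primes.

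The law of a single path is unchanged, so $\E Z'(x)=\E Z(x)$. Two leaves whose last common ancestor has level $j\in[k_i,k_{i+1})$ now share exactly their first $k_i$ increments. Their covariance has dropped by $t_j-t_{k_i}<1$. The quadratic interpolation sum rule (see \cite{GS}) expresses $F'-F$ as one half of an average of these drops, so $F'\le F+1/2$.

To bound the second moment, condition on the increments along $\sigma$, and group the leaves $\sigma'$ by the number $k_i$ of increments they share with $\sigma$. Each group contributes at most (\ref{subtree}) with $j=k_i$. By (\ref{small}) and (\ref{sums}),
\[
\E Z'(x)^2\le C(\E Z(x))^2\sum_i\tau(t_{k_i})^{-5/2}\le C(\E Z(x))^2 .
\]
The Paley--Zygmund inequality gives $\P(Z'\ge\frac12\E Z(x))\ge c$. The field $X'_n$ is a GREM with cumulative parameters $(t_{k_i},\eta_{k_i})$. So $\Var\ln Z'\le C$, by (\ref{basic}) and Lemma \ref{conc}(i). Chebyshev's inequality now gives $F'\ge\ln\E Z(x)-C$. By (\ref{value}), $F\ge Q-\Gamma-C(1+S)$, and Proposition \ref{band} is proved.

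\section{The general GREM}

\subsection{Cutting the tree}

Let $k\ge1$ and $\zeta_k>0$. Lemma \ref{mono} and (\ref{basic}) give
\begin{equation}\label{atpin}
e^{-m_ky}f_{t_k}(0)\le f_{t_k}(y)\le(1+3m_ky)f_{t_k}(0)\qquad(y\ge0).
\end{equation}
For $\theta>m_k$, let $A_k(\theta)$ be (\ref{A}) with $\zeta_k$ replaced by $\theta-m_k$, so that $A_k=A_k(m_{k+1})$. As in (\ref{Aint}), $A_k(\theta)=\theta\int_0^\infty f_{t_k}(y)e^{-(\theta-m_k)y}dy$. Hence
\begin{equation}\label{Atheta}
f_{t_k}(0)\le A_k(\theta)\le4\Big(\frac\theta{\theta-m_k}\Big)^2f_{t_k}(0).
\end{equation}

Suppose now that $m_1<1/16$. Let
\[
\mathcal K=\{j\ge1:\ \zeta_j>0,\ m_j<4m_1,\ m_{j+1}>2m_1\},
\]
and choose $k\in\mathcal K$ with the largest $\rho_k$. The intervals $[m_j,m_{j+1}]$, $j\in\mathcal K$, cover $(2m_1,4m_1)$. So $\sum_{j\in\mathcal K}(1/m_j-1/m_{j+1})\ge1/(4m_1)$, and
\begin{equation}\label{E}
\frac{1+\ln(1/\rho_k)}{m_1}\le4\mathcal E,\qquad
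\mathcal E:=\frac1{m_1}+\sum_{j\ge1:\ m_j<4m_1}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)\ln\frac1{\rho_j}.
\end{equation}

Call the levels $1,\dots,k$ the {\em head}, and the remaining levels the {\em tail}. Since $\delta_k=0$, the tail is a GREM for which the exponents $m_{k+1},\dots,m_n$ satisfy (\ref{kkt}). We mark its quantities with a superscript ${\rm t}$ and keep the numbering of the levels. An empty tail has $Z^{\rm t}=1$ and $Q^{\rm t}=\Gamma^{\rm t}=0$. Let $Q^{\rm h}$ and $\Gamma^{\rm h}$ be the sums of the first $k$ terms in (\ref{Q}) and in the first form of (\ref{Gamma}). Clearly $Q=Q^{\rm h}+Q^{\rm t}$. Finally put
\[
F^{\rm h}(\theta)=\frac1\theta\,\E\ln\sum e^{\theta X_k},\qquad \mu=m_k(1+\rho_k/2),
\]
where the sum runs over the vertices of level $k$.

\begin{lemma}\label{cut}
We have $\Gamma=\Gamma^{\rm h}+\Gamma^{\rm t}+O(\mathcal E)$, and $F^{\rm h}(\theta)=Q^{\rm h}-\Gamma^{\rm h}+O(\mathcal E)$ for $\mu\le\theta\le4m_k$.
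\end{lemma}
\begin{proof}
Let $j>k$, and let $b$ be the function $b_{t_k}$ of the wall formed by the levels $k+1,\dots,j$. Then
\[
A_j=m_{j+1}\int_0^\infty f_{t_k}(y)e^{-\zeta_ky}b(y)\,dy,\qquad
A_j^{\rm t}=m_{j+1}\int_0^\infty e^{-m_{k+1}y}b(y)\,dy .
\]
By (\ref{atpin}), $A_j\ge f_{t_k}(0)A_j^{\rm t}$. For the other direction use $(1+3m_ky)e^{-\zeta_ky/2}\le C/\rho_k$ and substitute $y=2z/\rho_k$. Lemma \ref{mono}(i) gives $b(y)\le2b(z)/\rho_k$, so $A_j\le C\rho_k^{-3}f_{t_k}(0)A_j^{\rm t}$. With (\ref{Atheta}) we obtain
\[
\ell_j-\ell_k-\ell_j^{\rm t}=O(1+\ln(1/\rho_k)).
\]
Summation by parts and (\ref{E}) prove the first claim.

The field $\theta X_k$ is a GREM for which the exponents $m_j/\theta$, $j\le k$, satisfy (\ref{kkt}). They are at least $1/16$, so Proposition \ref{band} applies. By Brownian scaling its quantities (\ref{A}) are $A_1,\dots,A_{k-1},A_k(\theta)$. Therefore
\[
F^{\rm h}(\theta)=Q^{\rm h}-\Gamma^{\rm h}+\frac1{m_k}\ln\frac{A_k(\theta)}{A_k}+O(\mathcal E).
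\]
Since $\theta/(\theta-m_k)\le3/\rho_k$, the second claim follows from (\ref{Atheta}) and (\ref{E}).
\end{proof}

\subsection{Upper bound}

Condition on the head. Jensen's inequality and the subadditivity of $z\mapsto z^\mu$ give
\[
F\le F^{\rm h}(\mu)+\frac1\mu\ln\E(Z^{\rm t})^\mu .
\]
If the tail is not empty, put $\theta=(1-\rho_k/4)m_{k+1}$. Since $\mu\le(1-\rho_k/2)m_{k+1}$, we have $\theta/(\theta-\mu)\le4/\rho_k$. Multiply the tail field by $\theta$. By (\ref{basic}) for the tail, the resulting GREM satisfies (\ref{kkt}) with all exponents equal to $1$, and its own parameters obey $\delta_j\ge\rho_kt_j/4$. Its $Q$ is the logarithm of its expected partition function, and its $S$ is zero. Proposition \ref{band} gives
\[
\psi^{\rm t}(\theta)\le C-\ln\E\exp\Big(-\sup_{t\ge0}\big(W(t)-\rho_kt/4\big)\Big)\le C+\ln(1/\rho_k),
\]
because the supremum is exponential with rate $\rho_k/2$. By Lemmas \ref{conc}(ii) and \ref{cut}, and (\ref{E}),
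\begin{equation}\label{up}
F\le Q^{\rm h}-\Gamma^{\rm h}+F^{\rm t}+C\mathcal E .
\end{equation}

\subsection{Lower bound}

Keeping only the best vertex of level $k$ gives $F\ge\E\max X_k+F^{\rm t}$. As in \cite{GS}, low temperature is reached by convexity. From $\sum e^{4m_kX_k}\le e^{2m_k\max X_k}\sum e^{2m_kX_k}$ we get
\[
\E\max X_k\ge2F^{\rm h}(4m_k)-F^{\rm h}(2m_k)\ge Q^{\rm h}-\Gamma^{\rm h}-C\mathcal E .
\]
Together with (\ref{up}) and Lemma \ref{cut}, this shows that
\[
Q-F-\Gamma=Q^{\rm t}-F^{\rm t}-\Gamma^{\rm t}+O(\mathcal E).
\]
Repeat the argument on the tail until it is empty or Proposition \ref{band} applies to it. The first exponent more than doubles at each stage. So the reciprocals of the first exponents sum to at most $2/m_1$, and each level enters the sum in (\ref{E}) at no more than two stages. The total error is $O((1+S)/m_1)$, which proves (\ref{mainineq}).

\subsection{The size of the remainder}

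We prove (\ref{Sbound}). The numbers $p_0=m_1$ and $p_k=m_1\rho_k/m_k$, $k\ge1$, form a probability vector with $r+1$ nonzero entries. Since $p_k\le\rho_k$, its entropy is at least $S$. Hence $S\le\ln(1+r)$.

For the second bound, fix $i\ge0$ and put $\theta=2^{i+1}m_1$. Let $\mathcal J$ be the set of $k\ge1$ with $\zeta_k>0$ and $\theta/2\le m_k<\theta$, and suppose it is not empty. For $k\in\mathcal J$ we have $\zeta_k\ge\theta\rho_k/2$, and by (\ref{basic}) the times $t_k$ are $\theta^{-2}$-separated.

Given $0<\varepsilon\le1$, let $r_\varepsilon$ count the $k\in\mathcal J$ with $\rho_k\ge\varepsilon$. Split their times into $\lfloor r_\varepsilon/2q\rfloor$ consecutive groups of size $2q$, where $q=\lceil\varepsilon^{-2/3}\rceil$, and discard the rest. Let $l=\max\mathcal J$. A group $z_1<\dots<z_{2q}$ contributes to the sum in the definition of $A_l$ at least
\[
\frac{\varepsilon\theta}2\,\Big|\sum_{j=1}^q\big(W(z_{j+q})-W(z_j)\big)\Big| .
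\]
These Gaussian sums are independent for different groups, and each has variance at least $q^3/(3\theta^2)$. Thus $c\lfloor r_\varepsilon/2q\rfloor\le\ell_l\le\theta\Gamma$, where the last step uses (\ref{Gamma}). With $B=1+\theta\Gamma$ this gives $r_\varepsilon\le CB\varepsilon^{-2/3}$, and
\[
\sum_{k\in\mathcal J}\rho_k^{3/4}=\frac34\int_0^1\varepsilon^{-1/4}r_\varepsilon\,d\varepsilon\le CB .
\]
Also $\sum_{k\in\mathcal J}\rho_k\le2$, since $\rho_k\le\min\{1,\ln(m_{k+1}/m_k)\}$. From $\ln(1/\rho)\le4\ln B+4\rho^{-1/4}/B$ we see that $\mathcal J$ contributes at most $2^{-i}(C+8\ln B)$ to $S$. Summing over $i$ completes the proof of Theorem \ref{main}.

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:}
The first sentence follows from (\ref{mainineq}) and (\ref{Sbound}). For the second it suffices to bound $\Gamma$. If $k\ge1$ and $\zeta_k>0$, then by (\ref{Atheta})
\[
A_k\ge cA_k(2m_k)\ge c\,\E\exp\big(-4m_k\max_{[0,T]}|W|\big)\ge c\exp\big(-C(m_k^2T)^{1/3}\big).
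\]
Here we used $\P(\max_{[0,T]}|W|\le y)\ge ce^{-CT/y^2}$ with $y=(T/m_k)^{1/3}$. If $\zeta_n=0$, then $m_n=1$ and the same bound on $A_n$ follows directly from (\ref{A}). By (\ref{Gamma}),
\[
\Gamma\le \frac C{m_1}+CT^{1/3}\int_{m_1}^\infty m^{-4/3}dm\le\frac C{m_1}\big(1+(m_1^2T)^{1/3}\big),
\]
and $m_1^2T\le2N\ln2$ by (\ref{basic}).\hfill$\square$

\section{Smooth profiles}

We prove Theorem \ref{smooth}. Constants may now depend on $a$ and $\beta$. Put
\[
V(x)=\beta^2a(x)/2,\qquad \bar m(x)=\frac{\beta_c}{\beta\sqrt{a(x)}},\qquad t(x)=N\int_0^xV ,
\]
so that $\alpha=\bar m'\sqrt V$. Since the $a_k$ decrease, (\ref{Q}) is minimized term by term, by $m_k=\min\{1,\beta_c/(\beta\sqrt{na_k})\}$. Let $k_*$ be the last $k$ with $m_{k+1}<1$. Then $k_*/n\to x_\beta>0$ and, uniformly for $1\le k\le k_*$,
\[
\delta_k=0,\qquad \zeta_k=\frac{\bar m'(k/n)+o(1)}n,\qquad v_k=\frac Nn\big(V(k/n)+o(1)\big).
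\]
For these $k$, (\ref{ellLambda}) gives $\ell_k=\Lambda(t_k)+O(\ln N)$.

There is only one pin after $t_{k_*}$. A Brownian path started in $[1,2]$ at $t_{k_*}$ stays positive until $T$, and is below $2$ at that pin, with probability at least $N^{-C}$. So $A_n\ge N^{-C}f_{t_{k_*}}(1)$, and $0\le\ell_n-\ell_{k_*}\le C\ln N$. Theorem \ref{main} and summation by parts now give
\begin{equation}\label{start}
Q-F=\sum_{k=1}^{k_*}\frac{\Lambda(t_k)-\Lambda(t_{k-1})}{m_k}+O(\ln N).
\end{equation}

\subsection{Few levels}

Let $\gamma=0$. Then $v_k\gg n^2$, so $L(t_k)=1/\zeta_k\asymp n$ for $1\le k\le k_*$. For $2\le k\le k_*$, Lemma \ref{harnack} gives
\[
e^{-\Lambda(t_k)}\asymp\int_0^\infty\varphi_{v_k}(y-L(t_k))\,e^{-\zeta_{k-1}y}f_{t_{k-1}}(y)\,dy\asymp\frac n{\sqrt{v_k}}\,e^{-\Lambda(t_{k-1})}.
\]
So these increments of $\Lambda$ equal $\frac12\ln(N/n^3)+O(1)$. The same integral with $f_0=1$ gives $\Lambda(t_1)=O(\ln N)$. Since $n+\ln N=o(n\ln(N/n^3))$, the first case follows from (\ref{start}) and a Riemann sum.

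\subsection{Many levels}

Let $\gamma>0$ and $\lambda=N^{1/3}$. The estimates on $\zeta_k$ and $v_k$ give $L(t(x))\asymp\lambda$ for large $N$, uniformly on compact subsets of $(0,x_\beta)$. Hence $|\Lambda'|\le C\lambda^{-2}$ there.

Fix $x\in(0,x_\beta)$ and a large number $J$. Let $j=\lfloor nx\rfloor$. Define $l$ by $l-j=\lfloor J\gamma/V(x)\rfloor$ if $\gamma<\infty$, and by $l-j=\lfloor Jn/(\lambda V(x))\rfloor$ if $\gamma=\infty$. For large $N$, the times $t_j$ and $t_l$ are within $C\lambda^2$ of $t(x)$ and $t(x)+J\lambda^2$. Run $Y$ backwards from $Y(t_l)=\lambda$, and let $\Pi=\prod_{j\le i<l}w_i(Y(t_i))$. By Lemma \ref{harnack},
\[
c\,\E\big[\Pi;\ \lambda\le Y(t_j)\le2\lambda\big]\le e^{\Lambda(t_j)-\Lambda(t_l)}\le C\,\E\big[\Pi\,(1+Y(t_j)/\lambda)\big].
\]
For large $N$, none of these constants depends on $J$.

Rescale space by $\lambda$ and time by $\lambda^2$. By dominated convergence, both expectations converge to their analogues for a homogeneous wall. If $\gamma<\infty$, this wall has pins of mass $\bar m'(x)/\gamma$ at spacing $V(x)/\gamma$. If $\gamma=\infty$, the Brownian motion is killed at $0$ and feels the potential $y\,\bar m'(x)/V(x)$.

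In both cases the transfer operator on $L^2(0,\infty)$ is compact, self-adjoint and nonnegative, and has a positive kernel. Its top eigenfunction is therefore positive. After absorbing the first and last step, or unit of time, each limit is a matrix element of a power of this operator between fixed nonzero nonnegative $L^2$ functions. So both limits are $\exp(-J\kappa(x)+o(J))$ as $J\to\infty$, where
\[
\kappa=\frac\gamma V\,\chi(\gamma^{-3/2}\alpha)\ \text{ if }\gamma<\infty,\qquad
\kappa=2^{-1/3}\omega\Big(\frac{\bar m'}V\Big)^{2/3}\ \text{ if }\gamma=\infty .
\]
The last expression is the lowest Dirichlet eigenvalue of $-\frac12\partial_y^2+y\,\bar m'/V$. We have shown that
\[
\lim_{J\to\infty}\limsup_{N\to\infty}\Big|\frac{\Lambda(t(x)+J\lambda^2)-\Lambda(t(x))}J-\kappa(x)\Big|=0 .
\]

Let $[x_1,x_2]\subset(0,x_\beta)$. The quotient above is uniformly bounded on this interval for large $N$. Its integral against $V(x)\,dx=dt/N$ equals $\lambda^{-1}[\Lambda(t(x_2))-\Lambda(t(x_1))+O(J)]$. By Fatou's lemma and dominated convergence,
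\[
\lambda^{-1}\big[\Lambda(t(x_2))-\Lambda(t(x_1))\big]\longrightarrow\int_{x_1}^{x_2}V\kappa\,dx .
\]
By Lemmas \ref{scale} and \ref{harnack} and H\"older's inequality, the variation of $\Lambda$ on any interval of length $u$ is at most $Cu^{1/3}$. Hence the indices $k$ within $\varepsilon n$ of $0$ or $k_*$ contribute $O(\varepsilon^{1/3}\lambda)$ to (\ref{start}). For the same reason, $1/m_k$ may be approximated uniformly by a step function of $k/n$. Therefore $(Q-F)/\lambda\to\int_0^{x_\beta}V\kappa/\bar m\,dx$, which gives the two remaining cases.

\appendix
\section{Proof of Lemma \ref{conc}: Concentration}

We compare two temperatures by the steepness argument for the F--KPP equation, due to Kolmogorov, Petrovskii and Piskunov (see \cite{Br2}), and by the cut criterion of Karlin and Novikoff \cite{KN}.

Let $\mathcal G$ be an independent standard Gumbel variable, and put $\xi_\theta=(\ln Z_\theta+\mathcal G)/\theta$. Its distribution function is $U^\theta_0(y)=\E\exp(-e^{-\theta y}Z_\theta)$, which is computed by the recursion
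\[
U_n^\theta(y)=\exp(-e^{-\theta y}),\qquad U^\theta_{k-1}=(\varphi_{v_k}*U^\theta_k)^{2^{K_k}} .
\]
Let $\theta<1$ and $z=\E\xi_\theta-\E\xi_1$. The function $U_n^\theta(\cdot+z)-U_n^1$ has type $(+,-)$, and both operations of the recursion preserve the type of the difference. So $d=U_0^\theta(\cdot+z)-U_0^1$ has type $(+,-)$. Since $\int d=0$, we can take its crossing point $y_0$ to be finite. For the convex functions $\Phi(y)=y^2$ and $\Phi(y)=e^{\mu y}$, $0<\mu<\theta$,
\[
\E\Phi(\xi_\theta-z)-\E\Phi(\xi_1)=-\int\big(\Phi'(y)-\Phi'(y_0)\big)d(y)\,dy\ge0 .
\]
The exponential case and Jensen's inequality give
\[
\E e^{\mu(\ln Z-F)}\le\E e^{\mu(\xi_1-\E\xi_1)}\le\E e^{\mu(\xi_\theta-\E\xi_\theta)}\le\frac{e^{\psi(\theta)}}{1-\mu/\theta},
\]
because $\E\mathcal G>0$ and $\E e^{u\mathcal G}\le1/(1-u)$ for $0<u<1$. This is (ii). The quadratic case gives
\begin{equation}\label{var}
\Var\ln Z\le\theta^{-2}\big(\Var\ln Z_\theta+\pi^2/6\big).
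\end{equation}

It remains to find $\theta\asymp m$ with $\Var\ln Z_\theta\le C$. Let $o(\theta)$ be the expected Gibbs average, for the field $\theta X_n$, of the covariance of $X_n$ between two replicas. Gaussian integration by parts gives $\psi'(\theta)=\theta o(\theta)\ge0$. The Gaussian Poincar\'e inequality gives $\Var\ln Z_\theta\le\theta^2o(\theta)=\theta\psi'(\theta)$. For $\theta\le m/2$,
\[
\frac{\E Z_\theta^2}{(\E Z_\theta)^2}\le\sum_{k=0}^ne^{-\eta_k+\theta^2t_k}\le\sum_{k\ge0}2^{-k/2}\le4 .
\]
So $\P(Z_\theta\ge\frac12\E Z_\theta)\ge1/16$, and Chebyshev's inequality yields
\[
(\psi(\theta)-\ln2)_+^2\le16\,\theta\psi'(\theta).
\]
If $\psi(m/4)>\ln2$, integrate the derivative of $1/(\psi-\ln2)$ over $[m/4,m/2]$. This gives $\psi(m/4)\le\ln2+16/\ln2$. Since $\psi\ge0$, there is in either case a $\theta\in[m/8,m/4]$ with $\theta\psi'(\theta)\le C$. Inserting it in (\ref{var}) proves (i).

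\end{document}
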